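\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Lie Point Symmetry Rigidity: Equivariant\\ Neural Operators that Compose Must Solve a PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonicalization can make a neural operator equivariant under the Lie point symmetries of a PDE. We ask how much these symmetries say about the operator being learned, and show that together with the semigroup law they can determine it. Consider a Lipschitz backbone with a sufficiently localized receptive field, canonicalized under translations and a scaling, whose predictions are smooth in space and attain the initial condition at some H\"older rate. We prove that if its predictions compose in time, then it is the solution operator of a polynomial PDE from an explicit finite-dimensional family. No generator, maximum principle or differentiability of the backbone is assumed. The result is stable: a composition defect $\eps$ gives a PDE residual $O(\eps^\alpha)$. For the heat, Burgers' and incompressible Navier--Stokes equations, the remaining symmetries leave only the viscosity free. One labelled point value and the label-free defect then bound the error on an entire bounded set of smooth data. For Burgers' equation the result is sharp. Without the semigroup law, without scaling, or below our localization threshold, no algebraic learning rate is possible.
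\end{abstract}

\section{Introduction}

Neural operators are trained to map the initial condition of a PDE to its solution at later times. Their inputs are functions, which makes them hard to learn: for general Lipschitz operators, the number of samples needed is exponential in a power of the inverse accuracy \cite{klm}. A common response is to build physical structure into the model. This paper studies how far the symmetries of the equation reduce the class of operators that has to be searched.

\subsection{Equivariance in Neural Operators}

Lie point symmetries have been supplied to neural solvers through the architecture \cite{wang}, the data \cite{brand} and the loss \cite{akh}. Building on \cite{kaba}, Shumaylov et al.\ \cite{lielac} impose them on arbitrary models by \emph{canonicalization}. The initial condition and the query point are moved to a standard position, the model is evaluated there, and its output is moved back; see also \cite{pace}. They ask whether PDE symmetries can improve generalization, and give experimental evidence for the heat, Burgers' and Allen--Cahn equations. Equivariance transfers accuracy along group orbits. These orbits are finite-dimensional, however, so it is unclear what is gained on a full function space.

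\subsection{Axiomatic Descriptions of Evolution}

Some differential equations are determined by their symmetries \emph{among differential equations} \cite{mov}. A neural operator is nonlocal and has no a priori reason to come from any equation. Several classical results bridge this gap under extra assumptions. For scalar semigroups with a comparison principle, axioms of regularity and locality lead to second-order parabolic equations \cite{aglm,biton}. The Peetre--Slov\'ak theorem applies to operators that are exactly local and preserve smooth families \cite{slovak,ns}. For a smooth update rule, Taylor expansion and power counting identify the terms that survive rescaling, as in renormalization arguments \cite{bkl}; monotone rules are treated in \cite{cs}. None of these covers a nonlocal Lipschitz operator without a maximum principle.

\subsection{Self-consistency of Learned Solvers}

The semigroup law $S_{s+t}=S_tS_s$ can be tested without labels. It has been used in training \cite{osg,poseidon} and as a diagnostic \cite{shikhman}. The closest theoretical result we know is due to Li et al.\ \cite{li}: a scale-consistent operator for Darcy flow is the true solution operator, provided it agrees with that operator on all nearly constant coefficients. This still presupposes the truth on an infinite-dimensional set. We therefore ask: \emph{can symmetry and self-consistency identify the solution operator on their own?}

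\subsection{Overview of Contributions}

Our main result, Theorem~\ref{thm:main}, shows that they do so up to finitely many constants. A localized, regular, scale-canonicalized operator that nearly obeys the semigroup law nearly solves a polynomial PDE. The proof also characterizes the flows of smooth PDEs among all regular semigroups (Theorem~\ref{thm:peetre}).

The other point symmetries then fix the equation up to its physical coefficients (Theorem~\ref{thm:class}). This covers the three equations studied in \cite{lielac}, and Navier--Stokes in every dimension $d\ge2$. For the heat, Burgers' and Navier--Stokes equations we obtain an error bound that uses a single label (Theorem~\ref{thm:label}).

Theorem~\ref{thm:lower} gives the other side. Equivariance under every point symmetry of the bounded Burgers' initial value problem does not by itself allow an algebraic learning rate. Adding the semigroup law produces a threshold in the localization exponent $p$: one label suffices for $p>2$, and there is no algebraic rate for $p<2$. All proofs are in the appendices.

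\section{Preliminaries}

\paragraph{Function spaces}
For a field $u$ on $\R^d$ put
\[
\|u\|_{n,p}=\max_{|\beta|\le n}\sup_x\,(1+|x|)^{-p}|\partial^\beta u(x)|,\qquad \|u\|_n=\|u\|_{n,0}.
\]
The space $C_b^\infty$ consists of the fields with all $\|u\|_n$ finite. A subset is \emph{bounded} if every $\|\cdot\|_n$ is bounded on it. By \emph{interpolation} we mean the inequality $\|u\|_n\le C\|u\|_0^{1-n/N}\|u\|_N^{n/N}$ for $n\le N$.

\paragraph{Models}
A \emph{model} is a family of maps $G_t$ on a data space $\E$, with $G_0=0$. Its prediction is
\[
S_tu=u+LG_tu .
\]
We treat two settings together. In the \emph{plain} setting, $\E=C_b^\infty(\R^d;\R^q)$ and $L$ is the identity, so $G_tu$ is just the increment. In the \emph{incompressible} setting, $d\ge2$, $\E$ consists of the divergence-free fields in $C_b^\infty(\R^d;\R^d)$, and $G_tu$ is a matrix field, the time-integrated stress. Here $L$ is the Leray projection of the divergence,
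\[
(Lg)_i=\partial_jg_{ij}-(\partial_i\partial_j\partial_l\Gamma)*g_{jl},
\]
where $\Gamma$ is the fundamental solution of $\Delta$. Since $\nabla\Gamma$ is integrable near $0$ and $\nabla^3\Gamma$ is integrable near infinity, both settings satisfy $\|Lg\|_n\le C\|g\|_{n+2}$.

\paragraph{Scaling symmetries}
Fix $m>0$ and diagonal matrices $a,b$, the weights of time, input and output. In the plain setting $a=b$ has positive entries. In the incompressible setting $a=1$, $b=0$ and $m=2$. Let $a_-$ be the smallest entry of $a$ and $b_+$ the largest entry of $b$, and set
\[
T_\mu u=\mu^a u(\mu\,\cdot),\qquad p_*=m+b_+-a_- .
\]

\paragraph{Jets and probes}
Fix an integer $k\ge p_*$. Let $J$ be the space of polynomial fields of degree at most $k$, divergence-free in the incompressible setting. Write $j_xu\in J$ for the Taylor polynomial of $u(x+\cdot)$, and $F[u](x)=F(j_xu)$ for a map $F$ on $J$. Define
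\[
\V=\{F \text{ a polynomial map on }J:\ F(T_\mu P)=\mu^{b+m}F(P)\text{ for all }\mu>0\}.
\]
This space is finite-dimensional because the weights in $a$ are positive.

Fix $\chi\in C_c^\infty$ with $\chi=1$ on $|x|\le2$. In the plain setting, put $u_P=\chi P$ for a polynomial field $P$ of any degree. In the incompressible setting put $u_P=\dv(\chi\psi_P)$. Here $\psi_P$ is the antisymmetric potential, linear in $P$, given on homogeneous fields of degree $n$ by $(\psi_P)_{ij}=(P_ix_j-P_jx_i)/(n+d-1)$. In both cases $u_P\in\E$ and $u_P=P$ on $|x|<2$. The set of \emph{probes} is the finite-dimensional family $\mathcal P_R=\{u_P:P\in J,\ |P|\le R\}$.

\section{General framework for rigidity}

\subsection{Canonicalized operators}

Translations and scalings move a query $(t,x)$ to $(1,0)$ in exactly one way. This is the energy canonicalization of \cite{lielac} for the energy $(t-1)^2+|x|^2$.

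\begin{definition}
The \emph{canonicalized model} with backbone $\phi$ is
\[
G_tu(x)=\lambda^{-b}\,\phi\big(\lambda^a u(x+\lambda\,\cdot)\big),\qquad \lambda=t^{1/m}.
\]
\end{definition}

Every model $G$ that is equivariant under translations and the scaling has this form, with $\phi(u)=G_1u(0)$. Our results therefore do not depend on how equivariance is implemented.

\begin{definition}\label{def:loc}
A backbone is \emph{$p$-localized} if there are $r,\Lambda>0$ such that, whenever $\|u\|_k,\|v\|_k\le r$,
\[
|\phi(u)-\phi(v)|\le\Lambda\Big(\|u-v\|_{k,p}+(\|u\|_k+\|v\|_k)\,\|u-v\|_{k,p'}\Big),\qquad p'=\max(p-a_-,0).
\]
\end{definition}

The first term says that the influence of the input at distance $y$ decays like $|y|^{-p}$. The second permits a heavier tail in the nonlinear response, such as the one caused by pressure. Increasing $k$ weakens the condition, so we always take $k\ge p$.

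\begin{definition}\label{def:reg}
A model is \emph{regular} if there is $\eta\in(0,1]$ such that every bounded $B\subset\E$ has a horizon $\tau_B\in(0,1]$ with the following property. For $u\in B$ and $0\le t\le\tau_B$, the fields $G_tu$ lie in a bounded subset of $C_b^\infty$, are continuous in $t$ for $\|\cdot\|_0$, and satisfy $\|G_tu\|_0\le C_Bt^\eta$.
\end{definition}

The exponents, horizons and bounds in Definitions~\ref{def:loc} and~\ref{def:reg} are called the \emph{structural data}. Our constants depend on a model only through them.

\subsection{Composition defects}

\begin{definition}
The \emph{defect} of a regular model at $u\in B$ is
\[
\eps(u)=\sup_{s,t>0,\ s+t\le\tau_B}\|G_{s+t}u-G_su-G_t(S_su)\|_0 .
\]
We write $\eps_R$ for the supremum of the defect over the bounded set $\mathcal P_R$. The model is a \emph{semigroup} if all defects vanish.
\end{definition}

In the plain setting the quantity measured is $\|S_{s+t}u-S_tS_su\|_0$. In the incompressible setting it is the failure of the predicted stress to add up over consecutive time intervals. Neither involves labels or an equation.

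\subsection{Rigidity}

\begin{theorem}\label{thm:main}
Consider a regular canonicalized model whose backbone is $p$-localized for some $p>p_*$, and a bounded set $B\subset\E$. There are $R,C,\alpha>0$, depending only on $B$ and the structural data, and $F\in\V$ with $|F|\le C$, such that
\begin{equation}\label{eq:main}
\Big\|G_tu-\int_0^tF[S_su]\,ds\Big\|_0\le C\big(\eps_R+\eps(u)\big)^\alpha\qquad(u\in B,\ t\le\tau_B).
\end{equation}
If the model is a semigroup, one $F\in\V$ works for all $B$, and the predictions solve
\[
\partial_tu=LF[u].
\]
\end{theorem}

Scaling turns the decay of the receptive field at time one into locality at small times. We call a model \emph{asymptotically local} if, for some $k$ and $\eta'>0$, on each bounded set and for small $t$,
\begin{equation}\label{eq:al}
j_xu=j_yv\quad\Longrightarrow\quad|G_tu(x)-G_tv(y)|\le Ct^{1+\eta'} .
\end{equation}
The main work is to pass from \eqref{eq:al} to a generator, and to show that the generator is a smooth function of the jet. Scaling then makes it a polynomial. The middle part of the argument does not use scaling, and gives the following.

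\begin{theorem}\label{thm:peetre}
A regular semigroup, not necessarily canonicalized, is asymptotically local if and only if $G_tu=\int_0^tF[S_su]\,ds$ for some $k$ and some $C^\infty$ map $F$ on $J$.
\end{theorem}

\section{Practical considerations}

\paragraph{Which backbones qualify}
A finite network of compactly supported convolutions and Lipschitz activations is $p$-localized for every $p$. Suppose also that the activations are smooth and that $\phi$ vanishes on constants. In the plain setting with scalar $a$, the chain rule then shows that the canonicalized model is regular. Theorem~\ref{thm:main} does not need the backbone to be smooth, but it does need smooth predictions. For example, the flow of $u_t=u_{xx}+|u|^3$ on bounded continuous functions is a localized scale-equivariant semigroup whose generator is not a polynomial.

\paragraph{Which constraints are needed}
Take the weights of Burgers' equation, $d=q=a=1$ and $m=2$, so that $p_*=2$. Among the point symmetries listed in \cite{lielac}, those preserving the line $t=0$ and boundedness of the data are generated by translations, scalings, the reflection $u\mapsto-u(-\,\cdot)$ and Galilean boosts. We call this the Burgers' group. Equivariance under boosts means
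\begin{equation}\label{eq:gal}
S_t(u+c)(x)=c+S_tu(x-ct).
\end{equation}
Such identities are only required for times below the horizons concerned.

\begin{theorem}\label{thm:lower}
Consider regular models in one of the following classes.
\begin{enumerate}
\item[(i)] Models equivariant under the Burgers' group, with a $p$-localized backbone, for any fixed $p$.
\item[(ii)] Semigroups equivariant under the Burgers' group, with a $p$-localized backbone, for any fixed $p<2$.
\item[(iii)] Semigroups equivariant under translations, boosts and the reflection, for which $u\mapsto G_1u(0)$ is $p$-localized, for any fixed $p$.
\end{enumerate}
There are a bounded set $B$, a constant $C$, and fixed structural data with $\tau_B=1$, such that the following holds for all large $n$. For any $n$ queries $(u_i,t_i,x_i)\in B\times[0,1]\times\R$, two models in the class give the same values $S_{t_i}u_i(x_i)$ and differ by at least $\exp(-C\sqrt{\log n})$ at another such query.
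\end{theorem}

Thus in each class the worst-case error of any method using $n$ prescribed point values decays more slowly than every power of $n$. In case (i), the two models also agree with the true Burgers' operator at all $n$ queries.

\section{Equivariant PDE evolution}

\subsection{Symmetries fix the equation}

Table~\ref{tab} lists four examples, all with $m=2$. The first three use the plain setting. For Allen--Cahn, multiplying the unknown by $\epsilon$ turns $u_t=\Delta u-\epsilon^2u(u^2-1)$ into $u_t=\Delta u+\kappa u-u^3$ with $\kappa=\epsilon^2$. This has a scaling symmetry once $\kappa$ is treated as a second input field, of weight $2$, which the model leaves unchanged.

\begin{table}[h]
\centering
\begin{tabular}{lcccll}
\toprule
& $d$ & $a$ & $p_*$ & Further symmetries & Forced equation\\
\midrule
Heat & $1$ & $1$ & $2$ & $u\mapsto\sigma u$ & $u_t=\nu u_{xx}$\\
Burgers' & $1$ & $1$ & $2$ & boosts & $u_t=\nu u_{xx}-uu_x$\\
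Allen--Cahn & $2$ & $(1,2)$ & $3$ & $\mathrm{SO}(2)$ & $u_t=\nu\Delta u+\nu_1\kappa u+\nu_2u^3$\\
Navier--Stokes & $\ge2$ & $1$ & $1$ & boosts, $\mathrm O(d)$ & $u_t=\nu\Delta u-L(u\otimes u)$\\
\bottomrule
\end{tabular}
\caption{Equations forced by symmetry. Only the real constants $\nu,\nu_1,\nu_2$ remain free.}\label{tab}
\end{table}

\begin{theorem}\label{thm:class}
Suppose that the model in Theorem~\ref{thm:main} has the weights of a row of Table~\ref{tab}, and that $S_t$ is equivariant under the further symmetries of that row. Then, after changing $R,C,\alpha$, one can choose $F$ so that $\partial_tu=LF[u]$ is the equation in that row.
\end{theorem}

The true dynamics satisfy the hypotheses, so the constraints do not exclude the target.

\begin{prop}\label{prop:true}
For $\nu>0$, the solution operators of the equations in Table~\ref{tab} are regular canonicalized semigroups with the listed symmetries. Their backbones are $p$-localized for every $p$ in the first three rows, and for $1<p<2$ in the last.
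\end{prop}

\subsection{Learning from one label}

\begin{theorem}\label{thm:label}
Consider a model as in Theorem~\ref{thm:class} for the heat, Burgers' or Navier--Stokes row. Let $S^*$ be the true solution operator with viscosity $\nu_*>0$, and assume that the solutions starting in $B$ are uniformly bounded up to time $\tau_B$. Fix $u^\circ\in B$ with $\Delta u^\circ(0)\ne0$. There are $t^\circ,R,C,\alpha>0$, depending only on $B$, $u^\circ$, $S^*$ and the structural data, such that for every $u\in B$,
\[
\sup_{t\le\tau_B}\|S_tu-S_t^*u\|_0\le C\,\big|S_{t^\circ}u^\circ(0)-S^*_{t^\circ}u^\circ(0)\big|+C\big(\eps_R+\eps(u^\circ)+\eps(u)\big)^\alpha .
\]
\end{theorem}

The test input $u$ need not be close to the orbit of $u^\circ$. Apart from the one label, every quantity measured on the right comes from the model alone. In particular, a semigroup satisfying these hypotheses that is correct at this one point is correct on all of $B$.

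\section{Conclusion}

Equivariance alone leaves a class of operators too large to learn at an algebraic rate. For localized regular models, adding the semigroup law reduces it to a finite-dimensional family of PDE flows, and the reduction is stable. This suggests pairing canonicalization with a label-free composition loss.

\paragraph{Future work}
The borderline case $p=p_*$ and the best exponent $\alpha$ are open. It would also be useful to know whether boundary conditions are determined in the same way.

\paragraph{Limitations}
The theory is set on $\R^d$, and global architectures on a fixed torus need not be localized. The exponent $\alpha$ from our proof is small, and the constants require bounds on the smoothness of the predictions. The Navier--Stokes result concerns models that predict a stress, on time intervals where solutions stay smooth. Sharpness of the threshold is proved only for the Burgers' weights. We do not address whether training can make the defect small.

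\begin{thebibliography}{99}
\bibitem{akh} T.~Akhound-Sadegh, L.~Perreault-Levasseur, J.~Brandstetter, M.~Welling, S.~Ravanbakhsh. Lie point symmetry and physics-informed networks. NeurIPS, 2023.
\bibitem{aglm} L.~Alvarez, F.~Guichard, P.-L.~Lions, J.-M.~Morel. Axioms and fundamental equations of image processing. \emph{Arch.\ Ration.\ Mech.\ Anal.} 123, 1993.
\bibitem{biton} S.~Biton. Nonlinear monotone semigroups and viscosity solutions. \emph{Ann.\ Inst.\ H.~Poincar\'e C} 18, 2001.
\bibitem{bm} S.~Bochner, D.~Montgomery. Groups of differentiable and real or complex analytic transformations. \emph{Ann.\ of Math.} 46, 1945.
\bibitem{brand} J.~Brandstetter, M.~Welling, D.~Worrall. Lie point symmetry data augmentation for neural PDE solvers. ICML, 2022.
\bibitem{bkl} J.~Bricmont, A.~Kupiainen, G.~Lin. Renormalization group and asymptotics of solutions of nonlinear parabolic equations. \emph{Comm.\ Pure Appl.\ Math.} 47, 1994.
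\bibitem{cs} S.~Chatterjee, P.~Souganidis. Convergence of deterministic growth models. \emph{Arch.\ Ration.\ Mech.\ Anal.} 245, 2022.
\bibitem{osg} J.~Chen, K.~Wu. Deep-OSG: Deep learning of operators in semigroup. \emph{J.~Comput.\ Phys.} 493, 2023.
\bibitem{dhm} R.~DeVore, R.~Howard, C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem{poseidon} M.~Herde et al. Poseidon: Efficient foundation models for PDEs. NeurIPS, 2024.
\bibitem{kaba} S.-O.~Kaba, A.~K.~Mondal, Y.~Zhang, Y.~Bengio, S.~Ravanbakhsh. Equivariance with learned canonicalization functions. ICML, 2023.
\bibitem{ks} A.~Katok, R.~Spatzier. Subelliptic estimates of polynomial differential operators and applications to rigidity of abelian actions. \emph{Math.\ Res.\ Lett.} 1, 1994.
\bibitem{knss} G.~Koch, N.~Nadirashvili, G.~Seregin, V.~\v{S}ver\'ak. Liouville theorems for the Navier--Stokes equations and applications. \emph{Acta Math.} 203, 2009.
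\bibitem{klm} N.~Kovachki, S.~Lanthaler, H.~Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992.
\bibitem{li} Z.~Li, S.~Lanthaler, C.~Deng, M.~Chen, Y.~Wang, K.~Azizzadenesheli, A.~Anandkumar. Scale-consistent learning for partial differential equations. arXiv:2507.18813.
\bibitem{mov} G.~Manno, F.~Oliveri, R.~Vitolo. On differential equations characterized by their Lie point symmetries. \emph{J.~Math.\ Anal.\ Appl.} 332, 2007.
\bibitem{ns} J.~Navarro, J.~B.~Sancho. Peetre--Slov\'ak's theorem revisited. arXiv:1411.7499.
\bibitem{shikhman} L.~J.~Shikhman. Semigroup consistency as a diagnostic for learned physics simulators. arXiv:2605.26324.
\bibitem{lielac} Z.~Shumaylov, P.~Zaika, J.~Rowbottom, F.~Sherry, M.~Weber, C.-B.~Sch\"onlieb. Lie algebra canonicalization: Equivariant neural operators under arbitrary Lie groups. arXiv:2410.02698.
\bibitem{slovak} J.~Slov\'ak. Peetre theorem for nonlinear operators. \emph{Ann.\ Global Anal.\ Geom.} 6, 1988.
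\bibitem{wang} R.~Wang, R.~Walters, R.~Yu. Incorporating symmetry into deep dynamics models for improved generalization. ICLR, 2021.
\bibitem{pace} J.~Xu, C.~Mou, Y.~Zhang, F.~He. PACE-FNO: Physics-aligned canonical equivariance for Fourier neural operators. arXiv:2605.18606.
\end{thebibliography}

\appendix

\section{Proofs of the rigidity theorems}

\subsection{Three lemmas}

\begin{lemma}\label{lem:loc}
A canonicalized model with a $p$-localized backbone, $p>p_*$, satisfies \eqref{eq:al} with $\eta'=(p-p_*)/m$.
\end{lemma}

\begin{proof}
The field $w=u(x+\cdot)-v(y+\cdot)$ has zero $k$-jet at $0$. Hence $|\partial^\beta w(z)|\le C\min(1,|z|)^{k+1-|\beta|}$ for $|\beta|\le k$. For $\lambda\le1$ and $0\le s\le k$,
\[
\lambda^{|\beta|}\min(1,\lambda|z|)^{k+1-|\beta|}\le\lambda^s(1+|z|)^s .
\]
This is clear if $|\beta|\ge s$. Otherwise, bound the power of the minimum by $(\lambda|z|)^{s-|\beta|}$. It follows that $\|T_\lambda w\|_{k,s}\le C\lambda^{a_-+s}$.

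The two canonical inputs have $\|\cdot\|_k$-norm at most $C\lambda^{a_-}$, which is below $r$ for small $t$. Taking $s=p$ and $s=p'$, both terms in Definition~\ref{def:loc} are $O(\lambda^{a_-+p})$. Multiplication by $\lambda^{-b}$ gives $O(\lambda^{m+p-p_*})$, as required.
\end{proof}

The next lemma turns regularity in space into regularity in the jet. Put $M=2k+3$.

\begin{lemma}\label{lem:glue}
For each ball in $J$ there is a bounded set $B'\subset\E$, containing the probes of that ball, with the following property. Suppose that $g$ assigns to each $u\in B'$ an $A$-Lipschitz field $g(u)$, and that $|g(u)(x)-g(v)(x)|\le\delta$ whenever $j_xu=j_xv$. Then for $P,Q$ in the ball,
\[
|g(u_P)(0)-g(u_Q)(0)|\le2A|P-Q|^{1/M}+2\delta .
\]
\end{lemma}

\begin{proof}
Assume $P\neq Q$. Let $\pi$ be the polynomial of degree $M$ such that $\pi$ vanishes to order $k+2$ at $0$ and $1-\pi$ vanishes to order $k+2$ at $1$. Put $h=\min(1,|P-Q|^{1/M})$. In the plain and incompressible settings respectively, let
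\[
Z=P+\pi(x_1/h)(Q-P),\qquad Z=P+\dv\big(\pi(x_1/h)\psi_{Q-P}\big).
\]
The polynomial $Z$ has bounded degree. Its coefficients are bounded because $h^{-M}|P-Q|$ is. So the fields $u_P,u_Q,u_Z$ range over a bounded set $B'$. By construction $j_0u_Z=j_0u_P$ and $j_{he_1}u_Z=j_{he_1}u_Q$. The successive differences in the list
\[
g(u_P)(0),\quad g(u_Z)(0),\quad g(u_Z)(he_1),\quad g(u_Q)(he_1),\quad g(u_Q)(0)
\]
are therefore at most $\delta$, $Ah$, $\delta$ and $Ah$.
\end{proof}

The third lemma says that a function of jets which is nearly smooth along polynomials is nearly smooth. Its case $\delta=0$ is related to the regularity theorem of Katok and Spatzier \cite{ks}. We need a stable version, and prove it directly. Let $J^n$ be the space of polynomials of degree at most $n$ on $\R^d$ with values in a fixed Euclidean space, and let $j^n_x$ denote $n$-jets.

\begin{lemma}\label{lem:smooth}
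For all $n,\ell$ there is $N\ge1$ with the following property. Let $O\subset J^n$ be an open ball, $f$ a continuous function on $J^n$, and $\delta\in[0,1]$. Consider the $Z\in J^{n+N}$ with $j_0^nZ\in O$ whose derivatives of order above $n$ at $0$ lie in $(-1,1)$. Suppose that for each such $Z$, the function $x\mapsto f(j_x^nZ)$ on $|x|<1$ is within $A\delta$ of a function of $C^N$ norm at most $A$. Then every distributional derivative $H$ of $f$ of order at most $\ell$ satisfies
\begin{equation}\label{eq:tame}
|\langle H,\zeta\rangle|\le CA\big(\|\zeta\|_{L^1}+\delta^{1/N}\|\zeta\|_{W^{N,1}}\big)\qquad(\zeta\in C_c^\infty(O)),
\end{equation}
where $C$ is independent of $f$, $A$ and $\delta$.
\end{lemma}

\begin{proof}
Use the coordinates $z_\beta=\partial^\beta Z(0)$, suppressing the component index, and write $X_\beta=\partial/\partial z_\beta$. Set $X_\beta=0$ if $\beta$ has a negative entry. Call $z_\beta$ \emph{high} if $|\beta|>n$. The total derivatives $D_l=\sum_\beta z_{\beta+e_l}X_\beta$ commute with each other. They act on polynomials in the high variables whose coefficients are distributions on $O$.

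Since $[X_\beta,D_l]=X_{\beta-e_l}$, any distribution $H$ on $O$ satisfies
\begin{equation}\label{eq:comm}
X_{\alpha+\gamma}D^\alpha H=\sum_s\binom{\alpha}{s}D^sX_{\gamma+s}H
\end{equation}
for $\gamma\in\mathbb Z^d$ and multi-indices $\alpha$ with $\alpha+\gamma\ge0$. Fix $\gamma$. Only those $s\ge0$ with $\gamma+s\ge0$ and $|\gamma+s|\le n$ contribute, and this finite set does not depend on $\alpha$. When all entries of $\alpha$ are large, $z_{\alpha+\gamma}$ is high. The polynomials $\alpha\mapsto\binom\alpha s$ are linearly independent on the set of such $\alpha$. Finitely many instances of \eqref{eq:comm} can therefore be solved for each term on the right.

Choosing $\gamma=\beta-s$, we see that every $D^sX_\beta H$ is a fixed linear combination of derivatives, in high variables, of expressions $D^\alpha H$. Apply this repeatedly. Every derivative of $f$ of order at most $\ell$ is then a fixed linear combination of coefficients of the polynomials $D^\alpha f$ with $|\alpha|\le N$. This defines $N$, and it remains to prove \eqref{eq:tame} for these coefficients.

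We may assume $\delta>0$, since the case $\delta=0$ follows in the limit. Let $\tilde O\subset J^{n+N}$ be the open set of $Z$ in the statement. The translations $Z\mapsto Z(x+\cdot)$ act linearly on $J^{n+N}$. Their generators are the $D_l$ with $z_\beta$ set to zero for $|\beta|>n+N$. These vector fields are divergence-free, and the truncation does not affect $D^\alpha f$ for $|\alpha|\le N$. Let $\rho_\sigma$ be a mollifier on $\R^d$ of width $\sigma=\delta^{1/N}$, and put
\[
f_\sigma(Z)=\int f(j^n_xZ)\rho_\sigma(x)\,dx,\qquad\text{so that}\qquad D^\alpha f_\sigma(Z)=\int f(j^n_xZ)(-\partial)^\alpha\rho_\sigma(x)\,dx .
\]
On $\tilde O$ the hypothesis gives $|f-f_\sigma|\le CA\sigma$ and $|D^\alpha f_\sigma|\le CA(1+\delta\sigma^{-N})=2CA$. For $\tilde\zeta\in C_c^\infty(\tilde O)$ it follows that
\[
|\langle D^\alpha f,\tilde\zeta\rangle|\le|\langle D^\alpha f_\sigma,\tilde\zeta\rangle|+|\langle f-f_\sigma,D^\alpha\tilde\zeta\rangle|\le CA\big(\|\tilde\zeta\|_{L^1}+\sigma\|\tilde\zeta\|_{W^{N,1}}\big).
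\]
Finally take $\tilde\zeta=\zeta\otimes\xi$, where $\xi$ is a fixed test function of the high variables whose moments select one coefficient of $D^\alpha f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Conventions}
Decrease $\eta$ so that \eqref{eq:al} holds with $\eta'=\eta$, and put $\theta=\min(\eta,1/(2M))$. The proof uses finitely many bounded sets and balls in $J$, all determined by $B$ and the structural data. Choose $R$ so that $\mathcal P_R$ contains every probe whose defect is used. Then choose a dyadic time $t_0$ that is less than half of every horizon involved and small enough for Lemma~\ref{lem:loc} on these sets.

We may assume that $\eps_R$ is smaller than any prescribed constant, since otherwise \eqref{eq:main} holds with $F=0$. Let $t_*$ be the least power of $2$ with $t_*^2\ge\eps_R$. If $\eps_R=0$, let $t_*$ be an arbitrarily small power of $2$. Call $t$ \emph{admissible} if it is a power of $2$ in $[t_*,t_0]$. Put $f_t(P)=G_tu_P(0)/t$. By \eqref{eq:al}, on bounded sets,
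\begin{equation}\label{eq:ft}
\|G_tu/t-f_t[u]\|_0\le Ct^\eta .
\end{equation}

\paragraph{Step 1: an approximate generator}
We compare one step with two, in the spirit of Bochner and Montgomery \cite{bm}. Lemma~\ref{lem:glue} replaces their differentiability hypothesis.

Say that \emph{rate $\gamma$} holds if $\|G_tu\|_0\le Ct^\gamma$ for admissible $t$, on any prescribed bounded set. Regularity gives every rate $\gamma\le\eta$. Suppose that rate $\gamma\in(0,1]$ holds, and let $\gamma'=\gamma(1+\theta)/(1+1/M)<\gamma$. Interpolation gives $\|G_tu\|_{k+2}\le Ct^{\gamma'}$. Let $P$ range over a ball and set $Q=j_0S_tu_P$. Then $|P-Q|\le Ct^{\gamma'}$. Using $\eps_R\le t^2$ and then \eqref{eq:al},
\begin{align*}
G_{2t}u_P(0)-2G_tu_P(0)&=G_t(S_tu_P)(0)-G_tu_P(0)+O(t^2)\\
&=G_tu_Q(0)-G_tu_P(0)+O(t^{1+\eta}).
\end{align*}
Lemma~\ref{lem:glue} with $g=G_t$ bounds this by $C(t^{\gamma'(1+1/M)}+t^{1+\eta})\le Ct^{\gamma(1+\theta)}$. Hence
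\begin{equation}\label{eq:double}
|f_{2t}(P)-f_t(P)|\le Ct^{\gamma(1+\theta)-1}.
\end{equation}
Sum over the admissible times between $t$ and $t_0$, and use \eqref{eq:ft}. If $\gamma(1+\theta)\ne1$, this proves rate $\min(1,\gamma(1+\theta))$.

Start from a value $\gamma\le\eta$ for which no $\gamma(1+\theta)^i$ equals $1$. After finitely many repetitions we reach rate $1$, and then \eqref{eq:double} reads $|f_{2t}-f_t|\le Ct^\theta$. Put $f=f_{t_*}$ and $\delta=t_*^\theta$. Summing between $t_*$ and $t$, and using \eqref{eq:ft} again, gives
\begin{equation}\label{eq:gen}
\|G_tu/t-f[u]\|_0\le Ct^\theta\qquad(t\text{ admissible}).
\end{equation}

\paragraph{Step 2: smoothness in space}
By \eqref{eq:gen}, the difference $G_tu/t-G_{2t}u/(2t)$ is $O(t^\theta)$ in $\|\cdot\|_0$. By regularity it is $O(1/t)$ in every $\|\cdot\|_{n'}$. Interpolating with $n'$ large shows that it is $O(t^{\theta/2})$ in any given $\|\cdot\|_n$. Summing,
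\begin{equation}\label{eq:space}
\|G_tu/t\|_n\le C_n\qquad(t\text{ admissible}).
\end{equation}
By \eqref{eq:gen} and \eqref{eq:space} at $t=t_*$, the field $f[u]$ is within $C\delta$ of a field with $\|\cdot\|_n\le C_n$. Also, Lemma~\ref{lem:glue} with $g=G_{t_*}/t_*$ gives
\begin{equation}\label{eq:holder}
|f(P)-f(Q)|\le C\big(|P-Q|^{1/M}+\delta\big).
\end{equation}

\paragraph{Step 3: smoothness in the jet}
Fix $\ell$ with $\ell a_->b_++m$. Lemma~\ref{lem:smooth} only uses $f$ on a bounded set, where $f$ is continuous by Definition~\ref{def:loc}. In the plain setting, Step 2 applied to the fields $u_Z$ verifies the hypothesis of the lemma with $n=k$ and $O$ a ball of radius $2$.

Let $\tilde f$ be the mollification of $f$ on $J$ at width $\sigma=\delta^{1/N^2}$. On the unit ball, \eqref{eq:tame} bounds its derivatives of order at most $\ell$ by $C(1+\delta^{1/N}\sigma^{-N})=2C$. Together with \eqref{eq:holder}, this gives
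\begin{equation}\label{eq:tilde}
\|\tilde f\|_{C^\ell}\le C,\qquad|f-\tilde f|\le C\delta^{\theta_1},\qquad\theta_1=1/(MN^2),
\end{equation}
on the unit ball of $J$.

In the incompressible setting, apply the same argument to $\psi\mapsto f(\dv\psi)$ on a large ball of antisymmetric matrix polynomials of degree at most $n=k+1$. The hypothesis of the lemma holds because $\dv(j_x^{k+1}Z)=j_x(\dv Z)$. Composing the mollified function with the linear map $P\mapsto\psi_P$ gives \eqref{eq:tilde} again.

\paragraph{Step 4: the generator is nearly a polynomial}
Canonicalization gives the exact identity $G_t(T_\mu u)(0)=\mu^bG_{\mu^mt}u(0)$. Take $u=u_P$ with $P$ in a prescribed ball, and take $\mu\le1$ such that $t=t_*/\mu^m$ is admissible. The fields $T_\mu u_P$ form a bounded set, so \eqref{eq:gen} gives
\[
|f(T_\mu P)-\mu^{b+m}f(P)|\le Ct^\theta\le C\delta\mu^{-m}.
\]
Work with one component of $f$, of weight $w=b_i+m$. Expand $\tilde f$ at $0$ to order $\ell-1$, and group the monomials by weight. For small $\mu$, by the choice of $\ell$,
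\[
\tilde f(T_\mu P)=\sum_{\omega\le w}\mu^\omega F_\omega(P)+O(\mu^{w+\iota}).
\]
Here $\iota>0$ depends only on the weights, and $F_\omega$ is a polynomial of weight $\omega$ with bounded coefficients. The sum has a fixed number $I$ of terms, among which we include $F_w$, possibly zero. By \eqref{eq:tilde},
\[
f(P)=\sum_{\omega\le w}\mu^{\omega-w}F_\omega(P)+O\big(\mu^\iota+\delta^{\theta_1}\mu^{-w-m}\big).
\]
Write this identity for the $I$ values $\mu2^{-j/m}$, $0\le j<I$. The resulting matrix is a Vandermonde matrix with distinct nodes. So a fixed linear combination, with coefficients summing to $1$, cancels all terms with $\omega<w$. Hence
\[
|f(P)-F_w(P)|\le C\big(\mu^\iota+\delta^{\theta_1}\mu^{-w-m}\big).
\]
Choose $\mu$ comparable to $\delta^{\theta_1/(w+m+\iota)}$, with $\mu^m$ a power of $2$. The times used are at most $Ct_*^{1-\theta\theta_1}$, so they are admissible when $t_*$ is small.

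Collecting the components, we obtain $F\in\V$ with $|F|\le C$ and $|f-F|\le Ct_*^{\theta_2}$ on the prescribed ball, for some $\theta_2\in(0,\theta]$. With \eqref{eq:gen}, on any prescribed bounded set,
\begin{equation}\label{eq:key}
\|G_tu-tF[u]\|_0\le Ct^{1+\theta_2}\qquad(t\text{ admissible}).
\end{equation}
If $\eps_R=0$, let $t_*\to0$ and pass to a subsequence along which $F$ converges. Then \eqref{eq:key} holds for all dyadic $t\le t_0$.

\paragraph{Step 5: summing the steps}
Use \eqref{eq:key} on the bounded set $\{S_su:u\in B,\ s\le\tau_B\}$. Fix $u\in B$ and put $\eps=\eps_R+\eps(u)$, which we may assume small. Let $h$ be the least power of $2$ with $h^2\ge\eps$, so that $h$ is admissible. If $\eps=0$, take $h$ arbitrarily small. For $(i+1)h\le\tau_B$,
\[
G_{(i+1)h}u-G_{ih}u=G_h(S_{ih}u)+O(\eps)=hF[S_{ih}u]+O(h^{1+\theta_2}).
\]
For times $s,s'\le\tau_B$ with $|s-s'|\le h$, the defect and regularity give $\|G_{s'}u-G_su\|_0\le\eps+Ch^\eta$. By interpolation, $\|S_{s'}u-S_su\|_k\le Ch^{\eta/2}$. So replacing the Riemann sum by the integral, and including the last incomplete step, costs $O(h^{\eta/2})$. The total error is $O(h^{\theta_2}+h^{\eta/2})$, which proves \eqref{eq:main}.

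For a semigroup the error is zero. The integrand is continuous in $s$ in every $\|\cdot\|_n$, so applying $L$ and differentiating gives the equation. Finally, $F(j_0u)=\lim_{i\to\infty}2^iG_{2^{-i}}u(0)$ wherever \eqref{eq:key} holds. We may include $\mathcal P_1$ in that set. This determines the polynomial $F$ independently of $B$. \qed

\subsection{Proof of Theorem~\ref{thm:peetre}}

Steps 1 and 2 use canonicalization only through \eqref{eq:al}. For an asymptotically local semigroup we can let $t_*\to0$ in them. Along dyadic times, $f_t$ converges locally uniformly to a function $f$, and \eqref{eq:gen} and \eqref{eq:holder} hold with $\delta=0$. In particular $f$ is continuous. By \eqref{eq:space}, the fields $f[u]$ are bounded in $C_b^\infty$ as $u$ ranges over a bounded set.

Apply Lemma~\ref{lem:smooth} as in Step 3, with $\delta=0$ and with arbitrary $O$ and $\ell$. All derivatives of $f$ are locally bounded, so $f$ is smooth. Step 5, with \eqref{eq:gen} in place of \eqref{eq:key}, gives the integral formula with $F=f$.

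Conversely, regularity and interpolation give $\|S_su-u\|_k\le Cs^{\eta/2}$. The integral formula then gives $G_tu=tF[u]+O(t^{1+\eta/2})$, which implies \eqref{eq:al}. \qed

\section{Proofs for the example equations}\label{app:ex}

We use the following standard facts; for Navier--Stokes see \cite{knss}. For $\nu>0$, the kernels of $\nabla e^{\nu t\Delta}$ and, in the incompressible setting, of $e^{\nu t\Delta}L$ are bounded by
\begin{equation}\label{eq:oseen}
C(\sqrt t+|x|)^{-d-1}.
\end{equation}
The equations in Table~\ref{tab} have unique bounded mild solutions for a time depending only on the supremum of the data. Solutions with data in a bounded subset of $C_b^\infty$ remain bounded in $C_b^\infty$, on finite time intervals, as long as their suprema remain bounded.

\subsection{Proof of Theorem~\ref{thm:class}}

By \eqref{eq:space}, \eqref{eq:key} and interpolation,
\[
\|S_tu-u-tLF[u]\|_0\le Ct^{1+\theta_2/2}
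\]
for admissible $t$, on any prescribed bounded set. Insert this in the equivariance identities at $t=t_*$ and divide by $t$. For amplitude scalings, orthogonal maps $g$ and boosts \eqref{eq:gal}, we obtain respectively
\[
LF[\sigma u]=\sigma LF[u],\qquad LF[g\cdot u]=g\cdot LF[u],\qquad LF[u+c]=LF[u]-c\cdot\nabla u,
\]
each with error $O(\eps_R^{\theta_2/4})$. If $\eps_R=0$, let $t\to0$ instead. For Allen--Cahn we add the condition that the $\kappa$-component of $F$ vanishes.

Evaluated at points, these are affine equations on the finite-dimensional space $\V$. Their common solution set $\V_0$ is nonempty, since it contains the true equation, and finitely many of the equations already define it. Include the corresponding fields in the prescribed set. Then $F$ is within $C\eps_R^{\theta_2/4}$ of $\V_0$, and we may replace it in \eqref{eq:main} by the nearest element of $\V_0$. It remains to compute $\V_0$.

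\emph{Heat and Burgers'.} The space $\V$ is spanned by $u_{xx}$, $uu_x$ and $u^3$. Amplitude scaling leaves only $u_{xx}$. The boost condition instead forces the coefficients of $uu_x$ and $u^3$ to be $-1$ and $0$.

\emph{Allen--Cahn.} The monomials of weight $3$ are $\partial_i\partial_ju$, $u\partial_iu$, $\partial_i\kappa$, $\kappa u$ and $u^3$. Their rotation-invariant combinations are spanned by $\Delta u$, $\kappa u$ and $u^3$.

\emph{Navier--Stokes.} Here $F$ has weight $2$, so it is linear in $\nabla u$ plus quadratic in $u$. Since $L$ commutes with $\mathrm O(d)$, averaging $F$ over $\mathrm O(d)$ does not change $LF$. Invariant tensors of order four are combinations of products of Kronecker deltas, and $\dv u=0$. So the average is a combination of $\partial_ju_i$, $\partial_iu_j$, $u_iu_j$ and $|u|^2\delta_{ij}$. The operator $L$ annihilates the second and fourth of these. Thus $LF[u]=\nu\Delta u+\nu'L(u\otimes u)$. Since $L(u\otimes c+c\otimes u+c\otimes c)=c\cdot\nabla u$, the boost condition gives $\nu'=-1$. \qed

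\subsection{Proof of Proposition~\ref{prop:true}}

Write $u(t)$ for the solution with datum $u$. If it exists on $[0,1]$, let $\phi(u)$ be the value at $x=0$ of
\[
u(1)-u\qquad\text{or}\qquad\int_0^1\big(\nu\nabla u(s)-u(s)\otimes u(s)\big)\,ds,
\]
according to the setting. Otherwise put $\phi(u)=0$. By uniqueness, the canonicalized model reproduces the solution while it exists, and is an equivariant semigroup. It is regular with $\eta=1$.

Convolution with a kernel $K$ has norm at most $\int(1+|y|)^p|K(y)|\,dy$ for $\|\cdot\|_{n,p}$. For $t\le1$ and every $p$, this is $O(1)$ for the heat kernel and $O(t^{-1/2})$ for its gradient. In the first three rows, Duhamel's formula and the singular Gronwall inequality therefore give $\|u(1)-v(1)\|_{0,p}\le C\|u-v\|_{0,p}$ for small data.

For Navier--Stokes, let $p'=p-1\in(0,1)$. By \eqref{eq:oseen}, $e^{\nu t\Delta}L$ has norm $O(t^{-1/2})$ for $\|\cdot\|_{1,p'}$. Suppose that $\varrho=\|u\|_1+\|v\|_1$ is small. Then both solutions are $O(\varrho)$ in $\|\cdot\|_1$ on $[0,1]$. Duhamel's formula for $w(t)=u(t)-v(t)$ gives
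\[
\|w(t)\|_{1,p'}\le C\|u-v\|_{1,p'},\qquad\|w(t)-e^{\nu t\Delta}(u-v)\|_{1,p'}\le C\varrho\|u-v\|_{1,p'}.
\]
Also $|\nabla e^{\nu t\Delta}(u-v)(0)|\le C\|u-v\|_{1,p}$. Inserting these bounds in the formula for $\phi$ gives Definition~\ref{def:loc}. \qed

\subsection{Proof of Theorem~\ref{thm:label}}

By Theorem~\ref{thm:class}, $LF[u]=\nu\Delta u-\mathcal Q(u)$ with $|\nu|\le C$, where $\mathcal Q(u)$ is $0$, $\partial_x(u^2)/2$ or $L(u\otimes u)$. Fix $u\in B$ and put
\[
v(t)=u+\int_0^tLF[S_su]\,ds,\qquad\varrho=(\eps_R+\eps(u))^{\alpha/2}.
\]
Both $v$ and $\partial_tv$ are bounded in $C_b^\infty$. By \eqref{eq:main} and interpolation, $\|v(t)-S_tu\|_2\le C\varrho$. Hence, in $\|\cdot\|_0$,
\[
\partial_tv=\nu_*\Delta v-\mathcal Q(v)+(\nu-\nu_*)\Delta v+O(\varrho).
\]
Duhamel's formula for $w(t)=v(t)-S_t^*u$ reads
\[
w(t)=(\nu-\nu_*)\big(t\Delta u+O(t^2)\big)+O(\varrho)-\int_0^te^{\nu_*(t-s)\Delta}\big(\mathcal Q(v(s))-\mathcal Q(S_s^*u)\big)\,ds .
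\]
By \eqref{eq:oseen}, the integrand is at most $C(t-s)^{-1/2}\|w(s)\|_0$. Gronwall's inequality gives
\begin{equation}\label{eq:gron}
\|w(t)\|_0\le C\big(t|\nu-\nu_*|+\varrho\big).
\end{equation}
Substituting this back, $w(t)=(\nu-\nu_*)(t\Delta u+O(t^{3/2}))+O(\varrho)$.

Take $u=u^\circ$ and $x=0$. Fix $t^\circ\le\tau_B$ so small that the $O(t^{3/2})$ term is at most $t^\circ|\Delta u^\circ(0)|/2$. Then
\[
|\nu-\nu_*|\le C\big|S_{t^\circ}u^\circ(0)-S^*_{t^\circ}u^\circ(0)\big|+C(\eps_R+\eps(u^\circ))^{\alpha/2}.
\]
Insert this in \eqref{eq:gron} for a general $u\in B$, and rename $\alpha$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We embed a cube of large dimension in each class, and apply the Borsuk--Ulam argument for nonlinear widths \cite{dhm,klm}. Constants $c,C>0$ are independent of $n$.

\paragraph{Inputs with separated orbits}
Let $\osc v$ be the maximum minus the minimum of $v$ on $[-\pi,\pi]$. This is a seminorm that vanishes on constants. Define the window $W_{r,x}u=r\,u(x+r\,\cdot)$. For a large integer $K$ put $\delta=e^{-\sqrt K}$ and
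\[
v_\omega(y)=\cos y+8\delta\sum_{l=2}^{K+1}\omega_l\cos ly,\qquad\omega\in\{0,1\}^K .
\]
As $K\to\infty$, these functions tend to $\cos y$ in every $\|\cdot\|_j$, uniformly in $\omega$. Their union over all large $K$ is thus a bounded set $B$. A nonconstant Fourier coefficient is bounded by the oscillation, so for fixed $K$ the functions $\pm v_\omega$ are $8\delta$-separated for $\osc$.

If $W_{r,x}v_\omega$ is within $\delta$ of some $\pm v_{\omega'}$, its oscillation lies in $(1,3)$, which forces $r\in[1/3,2]$. For fixed $\omega$, these windows form a Lipschitz image of $[1/3,2]\times[0,2\pi]$, which is covered by $C\delta^{-2}$ balls of radius $\delta$. So at most $C\delta^{-2}$ indices $\omega'$ occur in this way for each $\omega$.

Join $\omega$ to each such $\omega'\neq\omega$ by an edge. The resulting graph has average degree at most $C\delta^{-2}$. By Tur\'an's theorem it has an independent set of size at least $c\delta^22^K$. Taking $K=\lceil C\log n\rceil$, we obtain functions $v_0,\dots,v_n$ such that no window of $v_l$ is within $\delta$ of $\pm v_i$ for $i\ne l$.

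\paragraph{Equivariant perturbations}
For $z\in[-1,1]^{n+1}$ define
\[
\Psi(v)=\sum_{i=0}^nz_i\Big[\big(\delta-\osc(v-v_i)\big)_+-\big(\delta-\osc(v+v_i)\big)_+\Big].
\]
The terms have disjoint supports. So $\Psi$ is $2$-Lipschitz for $\osc$, is bounded by $\delta$, and vanishes when $\osc v\le1$. Since the $v_i$ are even, $\Psi$ changes sign under $v\mapsto-v(-\,\cdot)$. Fix an even smooth $\rho\ge0$, supported in $[-1/10,1/10]$, with $\rho(0)>0$. Set
\[
N_r[u](x)=r^{-3}\int\rho(y)\,\Psi(W_{r,x+ry}u)\,dy,\qquad N[u]=\int_0^\infty N_r[u]\,\frac{dr}r .
\]
These operators commute with translations and the reflection, and are unchanged when a constant is added to $u$. They also satisfy
\begin{gather*}
N_r[T_\lambda u](x)=\lambda^3N_{\lambda r}[u](\lambda x),\qquad N_r[u]=0\ \text{ if }2r\|u\|_0\le1,\\
\|\partial_x^jN_r[u]\|_0\le C_j\delta r^{-3-j},\qquad\|N_r[u]-N_r[v]\|_{0,p}\le Cr^{-2}(1+r)^p\|u-v\|_{0,p}.
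\end{gather*}
For the derivative bound, the derivatives fall on $\rho$. Consequently, on each ball for $\|\cdot\|_0$, both $N_1$ and $N$ take values in a bounded subset of $C_b^\infty$. On such a ball $N_1$ is Lipschitz for $\|\cdot\|_{0,p}$ for every $p$, and $N$ is Lipschitz for $p<2$. Moreover $\|N[u]\|_0\le C\delta\|u\|_0^3$.

\paragraph{The three families}
Let $U_t$ be the Burgers' flow with $\nu=1$. For (i), put
\[
S^z_tu(x)=U_tu(x)+t\,N_{\sqrt t}[u]\big(x-tU_tu(x)\big).
\]
Direct substitution shows that $S^z$ is equivariant under the Burgers' group. The added term vanishes for $2\sqrt t\,\|u\|_0\le1$. The bounds above and Proposition~\ref{prop:true} therefore give regularity with horizon $1$, and localization for every $p$.

For (ii) and (iii), let $S^z$ be the flow of
\[
u_t=u_{xx}-uu_x+N[u],\qquad\text{respectively}\qquad u_t=u_{xx}-uu_x+N_1[u].
\]
Bounded mild solutions exist locally and are unique, by contraction. They stay bounded in $C_b^\infty$ while $\|u\|_0$ stays bounded, because the added terms do. By the maximum principle, $\|u\|_0$ grows at rate at most $C\delta(1+\|u\|_0^3)$. So every bounded set has a horizon independent of $z$ and $n$, and for large $n$ we may take $\tau_B=1$.

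Uniqueness gives the semigroup law and equivariance, including scaling in case (ii). The Duhamel argument of Appendix~\ref{app:ex} gives localization, for $p<2$ in (ii) and for all $p$ in (iii). In all three cases the structural data are independent of $z$ and $n$. Point values depend continuously on $z$, by the formula in (i) and by Gronwall's inequality in (ii) and (iii).

\paragraph{Separation}
By the Borsuk--Ulam theorem, some $z$ on the boundary of the cube gives the same $n$ query values as $-z$. Choose $l$ with $|z_l|=1$. Only the $l$-th term of $\Psi$ can be nonzero on windows of $v_l$.

Let $W=W_{r,ry}v_l$ with $r\in[1/3,2]$ and $|y|\le1/10$. Since $v_l$ is close to the cosine, both $W(0)-W(1)$ and $v_l(0)-v_l(1)$ exceed a positive constant. So $\osc(W+v_l)>\delta$, and the negative part of the $l$-th term vanishes. The positive part is at least $\delta/2$ when $|r-1|+|y|\le c\delta$. Therefore
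\[
|N_1[v_l](0)|\ge c\delta^2,\qquad|N[v_l](0)|\ge c\delta^3 .
\]

In case (i), choose $x$ with $x-U_1v_l(x)=0$. Then $|S_1^zv_l(x)-S_1^{-z}v_l(x)|\ge c\delta^2$. Since $S^z-U$ is linear in $z$, both models agree with $U$ at the $n$ queries.

In cases (ii) and (iii), $\partial_tu$ is uniformly Lipschitz in $t$ for $\|\cdot\|_0$. Hence
\[
|S_t^zv_l(0)-S_t^{-z}v_l(0)|\ge ct\delta^3-Ct^2 .
\]
Taking $t$ to be a small multiple of $\delta^3$ gives a difference of at least $c\delta^6$. In every case the difference is at least $\exp(-C\sqrt{\log n})$. \qed

\end{document}
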